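\documentclass[conference]{IEEEtran}
\usepackage{cite,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\f}{\mathsf f}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tow}{tow}
\allowdisplaybreaks

\begin{document}

\title{Vector-valued Witsenhausen Counterexamples with Finite Decoder Lookahead and Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The vector-valued Witsenhausen counterexample with a causal encoder has known single-letter cost regions when the decoder is causal and when it is noncausal. We treat the decoders in between, which see $d$ future channel outputs, under a constraint $P$ on the expected average power. Let $Q$ be the state variance, and let $P^*$ be the least power at which the noncausal estimation cost is zero. For $0<P<P^*$, the optimal cost with noiseless feedback is within $O(\log d/d)$ of its noncausal limit. Without feedback, the gap to the corresponding limit has exact order $\sqrt{\log d/d}$, unless a causal decoder already attains that limit. For $P^*<P<Q$, the optimal cost is $e^{-\Theta(d)}$ without feedback, and with feedback it is the reciprocal of a tower of exponentials of height $d+O(1)$. In this range feedback helps at every large finite lookahead, although it helps neither the causal nor the noncausal decoder.
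\end{abstract}

\section{Introduction}
Witsenhausen showed in 1968 that a linear quadratic Gaussian problem with two decision makers can require nonlinear control \cite{wit}. His example is still a reference point for decentralized control, and recent work addresses when affine policies are optimal in it \cite{luli}.

The vector-valued version of Grover and Sahai \cite{gs} opens the problem to block coding. For a causal encoder and a noncausal decoder, the region of achievable costs was characterized in \cite{zol}, building on causal state communication \cite{ckm}. Strategies with asymptotically zero estimation cost were given in \cite{zec}.

Channel feedback was added by Zhao, Le Treust and Oechtering \cite{src}, following \cite{lt}. They characterized the region for a causal decoder, showed that feedback leaves it unchanged, and gave a single-letter region for a noncausal decoder with feedback \cite[Thms.~II.3, II.7, II.9]{src}; see also \cite{zol}. In these results the decoder either acts at once or waits without bound. They do not say how long it must wait to obtain the noncausal gain.

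In this paper, the decoder sees $d$ future outputs. The lower boundaries of the regions in \cite{src} are the cases $d=0$ and $d\to\infty$, and we bound the rate of convergence to the latter. Let $P^*$ be the power threshold for zero noncausal estimation cost. For large $d$, the excess of each optimal cost over its own limit is as follows.
\begin{center}
\begin{tabular}{c|c|c}
power & no feedback & feedback\\ \hline
$0<P<P^*$ & $\Theta(\sqrt{\log d/d})$ & $O(\log d/d)$\\
$P^*<P<Q$ & $e^{-\Theta(d)}$ & $1/\tow(d+O(1))$
\end{tabular}
\end{center}
Here $\tow(0)=1$ and $\tow(k+1)=e^{\tow(k)}$. The upper left entry assumes that noncausal decoding beats causal decoding at power $P$; otherwise the excess is zero. Three entries have matching converses. The upper right entry is only an upper bound. All four cases occur when the state variance exceeds $\pi e/6$ times the noise variance.

Related effects are known in ordinary communication. Kochman, Ordentlich and Polyanskiy \cite{kop} proved an $\Omega(n^{-1/2})$ distortion gap for a binary source and channel by comparing nearby noise levels. Our converse uses that idea, together with the I-MMSE relation \cite{gsv} and the MMSE transition of good codes (see \cite{bs}). Variable-length feedback codes reduce the average delay \cite{ppv,kpv}, and Sahai \cite{sahai} used queues to obtain feedback gains at fixed delay. We combine these two devices. Tower-type error decay goes back to Zigangirov \cite{zig} and to Gallager and Nakibo\u{g}lu \cite{gn}, whose correction signals and two-hypothesis converse we adapt. These results do not apply directly here, for two reasons. The decoder must estimate the channel input itself, including every signal sent to help it. Also, the optimal single-letter distributions are unknown, so no regularity can be assumed of them.

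\section{System Model}
The states $X_{0,t}\sim\mathcal N(0,Q)$ and the noises $Z_{1,t}\sim\mathcal N(0,N)$ are mutually independent, with $Q,N>0$. The encoder chooses $U_{1,t}$, which produces
\begin{equation}
X_{1,t}=X_{0,t}+U_{1,t},\qquad Y_{1,t}=X_{1,t}+Z_{1,t}.
\end{equation}
The decoder outputs an estimate $U_{2,t}$ of $X_{1,t}$. Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $(P,Q,N)$ and may change from line to line. The theorems are proved in the Appendices.

\subsection{Lookahead and Single-letter Costs}

\begin{definition}
A control design with horizon $n$ and lookahead $d\ge0$ consists of measurable maps
\[
U_{1,t}=f^{(t)}(X_0^t),\qquad U_{2,t}=g^{(t)}\big(Y_1^{\min(t+d,n)}\big)
\]
for $t\le n$. With feedback, $U_{1,t}=f^{(t)}(X_0^t,Y_1^{t-1})$. Its power is $\frac1n\sum_t\E U_{1,t}^2$ and its cost is $\frac1n\sum_t\E(X_{1,t}-U_{2,t})^2$. The infimum of the cost over all $n$ and all designs of power at most $P$ is denoted by $S_d(P)$ without feedback and by $S_{d,\f}(P)$ with feedback.
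\end{definition}

When a design is repeated, its empirical costs converge in $L^1$. So these functions are the lower boundaries of the achievable regions in the sense of \cite{src}. Randomization does not change them (Appendix A). They vanish for $P\ge Q$, by the choice $U_{1,t}=-X_{0,t}$.

\begin{definition}
A \emph{scheme} is a joint law of $(X_0,Z_1,W,V)$ in which $X_0,Z_1,W$ are independent, together with maps $X_1=\varphi(X_0,W)$ and $U_2=g(W,V,Y_1)$, where $Y_1=X_1+Z_1$. The variables $W,V$ take values in standard Borel spaces. The scheme has power $\E(X_1-X_0)^2$, cost $S=\E(X_1-U_2)^2$ and \emph{slack}
\begin{equation}
\sigma=I(W;Y_1)-I(V;X_0|W,Y_1).
\end{equation}
It is \emph{open-loop} if $Z_1$ is independent of $(X_0,W,V)$. Among schemes with power at most $P$ and $\sigma\ge0$, the infimum of $S$ is denoted by $S_{e,\f}(P)$ over all schemes, by $S_e(P)$ over open-loop schemes, and by $S_{ed}(P)$ over schemes with constant $V$. Finally,
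\[
P^*=\inf\{P:S_{e,\f}(P)=0\}.
\]
\end{definition}

We have $S_{e,\f}\le S_e\le S_{ed}$. These are the single-letter costs of \cite[Thm.~II.9]{src}, \cite[Thm.~II.3]{zol} and \cite[Thm.~II.3]{src}, respectively. Indeed, the slack does not decrease when encoder randomness is moved into $W$, nor, in the first case, when $V$ is replaced by $U_2$.

\begin{remark}\label{rem:pstar}
We have $0<P^*\le\min(Q,\pi eN/6)$. By the chain rule, $\sigma\ge0$ is equivalent to
\begin{equation}\label{eq:chain}
I(X_0;V,Y_1|W)\le I(X_1;Y_1).
\end{equation}
The Gaussian rate-distortion and capacity formulas and the triangle inequality then give the bound of \cite{gs},
\[
\sqrt S+\sqrt P\ge\sqrt{QN/\big(N+(\sqrt Q+\sqrt P)^2\big)}.
\]
Hence $P^*>0$. In particular, zero power and zero cost cannot be achieved together in this model, even with feedback. A contrary statement is announced in \cite{zol}; we do not use it.

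For the upper bound, use a dithered quantizer \cite{zf}. Let $W$ be uniform on $[0,a)$ with $a=\sqrt{2\pi eN}$, and let $X_1=V=U_2$ be the point of $W+a\mathbb Z$ nearest to $X_0$. The power is $a^2/12=\pi eN/6$, and \eqref{eq:chain} holds because $H(X_1|W)=h(X_1)-\log a\le h(Y_1)-h(Z_1)$.
\end{remark}

\subsection{Finite Lookahead without Feedback}

\begin{theorem}\label{th:nf}
The following hold for all sufficiently large $d$.

(i) If $0<P<P^*$ and $S_e(P)<S_{ed}(P)$, then
\[
c\sqrt{\frac{\log d}{d}}\le S_d(P)-S_e(P)\le C\sqrt{\frac{\log d}{d}}.
\]

(ii) If $P^*<P<Q$, then $e^{-Cd}\le S_d(P)\le e^{-cd}$.
\end{theorem}

\begin{remark}
If $S_e(P)=S_{ed}(P)$, then $S_d(P)=S_e(P)$ for every $d$, by \eqref{eq:sand} below. The hypothesis of (i) holds on an interval ending at $P^*$ whenever $P^*<Q$, and so whenever $Q>\pi eN/6$. Indeed, $S_e$ is convex and vanishes above $P^*$, so it tends to zero at $P^*$. On the other hand, the converse proof of (ii) gives $S_{ed}(P)>0$ for every $P<Q$.
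\end{remark}

\subsection{Finite Lookahead with Channel Feedback}

\begin{theorem}\label{th:f}
The following hold for all sufficiently large $d$.

(i) If $0<P<P^*$, then
\[
0\le S_{d,\f}(P)-S_{e,\f}(P)\le C\,\frac{\log d}{d}.
\]

(ii) If $P^*<P<Q$, then for an integer $d_0=d_0(P,Q,N)$,
\[
\frac1{\tow(d+d_0)}\le S_{d,\f}(P)\le\frac1{\tow(d-d_0)}.
\]
\end{theorem}

\begin{remark}
Letting $d\to\infty$ recovers the lower boundary of the region in \cite[Thm.~II.9]{src} for all $P>0$. At $P=P^*$ this follows by convexity, and we claim no rate there. We also leave open whether the order $\log d/d$ in (i) is optimal.
\end{remark}

\begin{remark}
Under the hypothesis of Theorem \ref{th:nf}(i), an excess cost $\varepsilon$ requires lookahead $\Theta(\varepsilon^{-2}\log\frac1\varepsilon)$ without feedback, and only $O(\varepsilon^{-1}\log\frac1\varepsilon)$ with it. For $P^*<P<Q$, the two optimal costs agree at $d=0$ and in the limit, yet $S_{d,\f}(P)<S_d(P)$ for all large $d$.
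\end{remark}

\begin{remark}
For the block codes of \cite{gn} at positive rate, the height of the tower is a fraction of the block length. Here it is $d+O(1)$, because the corrections are superimposed on the running transmission. As in \cite{gn}, the construction relies on noiseless feedback and on rare inputs of very large amplitude.
\end{remark}

\section*{Appendix A: Auxiliary Results}
By scaling we take $N=1$. We write $X,Y,Z$ for $X_1,Y_1,Z_1$, and $X_t,Y_t,Z_t$ for their values at time $t$. For vectors, $\mmse$ denotes the total mean squared error.

We use the I-MMSE relation \cite{gsv}: if $\bZ$ is standard Gaussian and independent of $(\bX,A)$, and $\E\|\bX\|^2<\infty$, then
\[
\tfrac{d}{d\gamma}I(\bX;\sqrt\gamma\bX+\bZ|A)=\tfrac12\mmse(\bX|\sqrt\gamma\bX+\bZ,A),
\]
and the right side is nonincreasing in $\gamma$.

Concatenating designs shows that the bounded nonincreasing functions $S_d$ and $S_{d,\f}$ are midpoint convex, hence convex. By Jensen's inequality, common randomness cannot improve on them. We may therefore use it in achievability proofs. We may also use designs that run forever: stopping at time $n$, with $U_{2,t}=Y_t$ at the last $d$ instants, adds at most $d/n$ to the cost.

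Two schemes are \emph{time-shared} by placing the choice between them in $W$. Power and cost are averaged, and the slack is at least the average slack. The \emph{signalling scheme} has $X=X_0+W$ with $W\sim\mathcal N(0,P)$, constant $V$ and $U_2=Y$. It has power $P$, cost $1$ and slack $\sigma_0>0$.

A \emph{class} is either the open-loop class or the general class of all schemes. Let $G(s)$ be the infimum of the cost in the class, subject to power at most $P$ and slack at least $s$. Thus $G(0)$ is $S_e(P)$ or $S_{e,\f}(P)$.

\begin{lemma}\label{l:mu}
Let $0<P<P^*$. For each class there is $\mu\in(0,\infty)$ such that every scheme of the class with power at most $P$ satisfies $S\ge G(0)+\mu\sigma$.
\end{lemma}
\begin{proof}
The function $G$ is convex and finite on $(-\infty,\sigma_0]$, and $G(0)>0$. Let $\mu$ be its right derivative at $0$. Only $\mu>0$ needs proof. Take a scheme with slack at least $s>0$ and finite cost $S$. Append $\sqrt\delta X+Z'$ to $V$, where $Z'$ is an independent standard Gaussian and $\delta=2s/S$. The slack falls by at most $\frac12\log(1+\delta S)\le s$. A linear correction of $U_2$ lowers the cost to $S/(1+\delta S)$. Hence $G(s)\ge(1+2s)G(0)$.
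\end{proof}

\begin{lemma}\label{l:sl}
Consider a design of horizon $n$ and finite power, and let $T$ be independent and uniform on $\{1,\dots,n\}$.

(a) Some scheme has the same power and cost, and slack $h(Y_T)-\frac1nh(Y^n)\ge0$. Without feedback it is open-loop.

(b) Suppose there is no feedback. Let $Y'_t=\sqrt\delta X_t+Z'_t$, with independent standard Gaussians $Z'_t$. Some open-loop scheme has the same power, cost $\frac1n\mmse(X^n|Y^n,Y'^n)$, and slack at least $-\delta/2$.
\end{lemma}
\begin{proof}
(a) Put $W_t=(X_0^{t-1},Y^{t-1})$ and $V_t=Y_{t+1}^n$. Take the symbols at time $T$, with $W=(T,W_T)$ and $V=V_T$. Causality gives the required independences. With $a_t=h(Y_{t+1}^n|X_0^t,Y^t)$ and $a_n=0$,
\[
h(Y_t|W_t)+I(V_t;X_{0,t}|W_t,Y_t)=a_{t-1}-a_t.
\]
The sum over $t$ is $h(Y^n)$, which gives the slack.

(b) Append $Y'_1,\dots,Y'_{t-1}$ to $W_t$ and $Y'_t,\dots,Y'_n$ to $V_t$. The same sum now telescopes to $h(Y^n,Y'^n)-h(Z'^n)$. This is at most $h(Y^n)+n\delta/2$, since $Y'_t-\sqrt\delta Y_t$ has variance $1+\delta$.
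\end{proof}

If $d=0$, the variable $V$ in (a) can be dropped. Conversely, a scheme with constant $V$ is a design with $d=0$ and common randomness $W$. Therefore
\begin{equation}\label{eq:sand}
\begin{aligned}
S_e&\le S_d\le S_0=S_{ed},\\
S_{e,\f}&\le S_{d,\f}\le S_{0,\f}=S_{ed}.
\end{aligned}
\end{equation}

We next control information densities. Put $\tilde W=W$ in the open-loop class and $\tilde W=(W,Y)$ in the general class. Define
\begin{gather*}
i_1=\log\frac{p(Y|W)}{p(Y)},\qquad i_2=\log\frac{p(Y|W,V)}{p(Y|W)},\\
j=\log\frac{d\mathcal P_{V|X_0,\tilde W}}{d\mathcal P_{V|\tilde W}}(V),
\end{gather*}
with means $I_1,I_2,R$. We use $i_2$ only in the open-loop class, where $\sigma=I_1+I_2-R$. In the general class, $\sigma=I_1-R$.

Let the power be at most $P$, and let $A$ be constant, or $W$, or (for open-loop schemes) $(W,V)$. Then $p(y|A)\le1$, and Cauchy--Schwarz with weight $1+y^2$ gives
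\begin{equation}\label{eq:tail}
\E\,p(Y|A)^{-1/2}=\E\!\int\!\sqrt{p(y|A)}\,dy\le\sqrt{\pi(1+\E Y^2)}.
\end{equation}
Thus $\E e^{|i_1|/2}\le C$ and $\E e^{|i_2|/2}\le C$. For $j$ we obtain a similar bound from near-optimality.

\begin{lemma}\label{l:reg}
Let $0<P<P^*$ and fix a class. For all sufficiently small $0<\epsilon\le\delta$, the class contains a scheme with power at most $P$, slack at least $\delta$ and cost at most $G(0)+C\delta$, for which some function $\bar\jmath$ of $(X_0,\tilde W,V)$ satisfies
\[
\E\bar\jmath=R,\qquad\PP(j>\bar\jmath)\le3\epsilon,\qquad\E e^{c|\bar\jmath|}\le C.
\]
The constants do not depend on $\epsilon$ or $\delta$.
\end{lemma}
\begin{proof}
Start from a scheme of power at most $P$ with $\sigma\ge0$ and $S\le G(0)+\mu\epsilon$. Then $R\le I(X;Y)\le C$. Put $\kappa=Z^2/\mu$ in the general class, and
\[
\kappa=1/\mu+\E[-\log p(Y|W)\,|\,X_0,W]
\]
in the open-loop class. In both cases $\kappa\ge0$ is a function of $(X_0,\tilde W)$ with $\E e^{c\kappa}\le C$, using \eqref{eq:tail} in the second.

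Fix $t\ge1$ and let $\mathcal E=\{j>\kappa+t\}$. On $\mathcal E$, replace $V$ by an erasure symbol $*$ and $U_2$ by $Y$. The new scheme, marked by primes, lies in the same class, and $S'\le S+\E[Z^2;\mathcal E]$. The reference law $(1-e^{-t})\mathcal P_{V|\tilde W}+e^{-t}\delta_*$ gives
\[
R'\le\E[j;\mathcal E^c]+t\,\PP(\mathcal E)+2e^{-t}.
\]
In the open-loop class, use $p(y|W)$ as a reference density after an erasure, and $p(y|W,V)\le1$ otherwise. This gives
\[
h(Y|W,V')\le h(Y|W,V)+\E[-\log p(Y|W);\mathcal E].
\]
In that class $Z$ is independent of $(X_0,W,V)$. So in both classes
\[
S'/\mu-\sigma'\le S/\mu-\sigma+2e^{-t}-\E(j-\kappa-t)_+.
\]
By Lemma \ref{l:mu} the left side is at least $G(0)/\mu$. Hence
\[
\E(j-\kappa-t)_+\le\epsilon+2e^{-t}.
\]
Let $\hat\jmath=\min(j,\kappa+1+\log\frac1\epsilon)$. Then $\PP(\hat\jmath>\kappa+t+1)\le3e^{-t}$ for all $t\ge1$. Also $\PP(j>\hat\jmath)\le3\epsilon$ and $0\le R-\E\hat\jmath\le3\epsilon$. The lower tail is controlled by $\E e^{-j}\le1$. So $\bar\jmath=\hat\jmath+R-\E\hat\jmath$ has the stated properties. Finally, time-share with the signalling scheme, giving it weight $\delta/\sigma_0$ and setting $\bar\jmath=j=0$ on it.
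\end{proof}

These exponential moments imply the usual bound
\begin{equation}\label{eq:mgf}
\log\E e^{\theta(\xi-\E\xi)}\le C\theta^2\quad\text{for }|\theta|\le c,
\end{equation}
for $\xi\in\{i_1,i_2,\bar\jmath\}$, and for $\xi=\min(i_1,a)$ with any $a\ge0$.

\begin{lemma}\label{l:fin}
If $P>P^*$, there is an open-loop scheme with power less than $P$ and positive slack, in which $X=V=U_2$ takes finitely many values.
\end{lemma}
\begin{proof}
Write $\mathcal I(X)=I(X;X+Z)$. A scheme of the stated form has slack $\mathcal I(X)-H(X|W)$. The functional $\mathcal I$ is continuous under convergence in law with bounded second moments. Indeed, the output densities $p\le1$ converge pointwise, $-p\log p\le\sqrt p$, and $\int_{|y|>a}\sqrt p\le\sqrt{2\E Y^2/a}$.

Fix $P^*<P'<P''<P$. Take schemes, indexed by $k$, with power at most $P'$, nonnegative slack and cost tending to zero. Along a subsequence, $X^{(k)}\to X^\infty$ in law. Let $q$ map to the nearest point of a finite grid of step $\eta$ whose convex hull contains $[-a,a]$. Shift the grid so that no threshold of $q$ is an atom of $X^\infty$. Then
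\[
|q(x)-x_0|\le|x-x_0|+\eta+(|x_0|-a)_+.
\]
For small $\eta$ and large $a$, the inputs $q(X^{(k)})$ therefore have power at most $P''$, and $\mathcal I(q(X^\infty))$ is as close to $\mathcal I(X^\infty)$ as we wish.

For fixed $q$, we have $\PP(q(X^{(k)})\ne q(U_2^{(k)}))\to0$. Fano's inequality and \eqref{eq:chain} give
\[
H(q(X^{(k)})|W^{(k)})\le\mathcal I(X^{(k)})+o(1).
\]
So for every $\epsilon>0$ some scheme of the stated form has power at most $P''$ and slack at least $-\epsilon$. Time-share it, with a small weight fixed before $\epsilon$, with the scheme in which $X=W$ is uniform on $\{-1,1\}$. That scheme has power $Q+1$ and positive slack.
\end{proof}

The codes below use two further tools.

\emph{Sampling.} Let $\nu\ll\lambda$ be probability laws. Let $V(k)$ be i.i.d.\ with law $\lambda$, and let $T_k$ be the points of an independent unit-rate Poisson process. If $K$ minimizes $T_k/\frac{d\nu}{d\lambda}(V(k))$, then $V(K)\sim\nu$ and $\E[K|V(K)]\le1+\frac{d\nu}{d\lambda}(V(K))$ \cite{leg,la}. We apply this to a block of $L$ symbols. Candidates $V^L(k)$ with law $\prod_t\mathcal P_{V|\tilde W_t}$ are computed from $\tilde W^L$ and fresh common randomness. The encoder obtains an index $K$ such that $V^L(K)$ has the conditional law prescribed by the scheme, and
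\begin{equation}\label{eq:pfr}
\E[K|X_0^L,\tilde W^L,V^L(K)]\le1+e^{J},\quad J=\textstyle\sum_tj_t.
\end{equation}

\emph{Clipping.} Suppose an estimate equals the scheme's $U_2$ except with probability $p$. After projection onto $[Y-a,Y+a]$, its cost is at most
\begin{equation}\label{eq:clip}
S+4a^2p+4\E[Z^2;|Z|>a].
\end{equation}
Indeed, if $|Z|\le a$, projection does not increase the error and leaves it at most $2a$. Otherwise the error is at most $2|Z|$.

\section*{Appendix B: Proof of Theorem \ref{th:nf}}

\begin{proof}[Converse for (i)]
We show that a nearly optimal decoder still works at a slightly higher noise level, and that this forces positive slack.

Let $\Delta=S_{ed}(P)-S_e(P)$, $m=\lceil8/\Delta\rceil d$ and $\delta=m^{-1/4}$. Take a design with power at most $P$ and cost $S$. By repeating it, assume that $m$ divides $n$. Then replace each $U_{2,t}$ by the conditional mean of $X_t$ given the available outputs, which does not increase $S$. We may assume $S\le S_e(P)+\delta$, since otherwise the bound holds.

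Split time into windows of length $m$, and write $\langle\cdot\rangle$ for the average over windows. For one window, let $\bX,\bY,\bZ,\bU$ be its inputs, outputs, noises and estimates. Let $O$ be all outputs outside it, and $O^-$ those before it. Let $\bY'$ be its extra observations from Lemma \ref{l:sl}(b). Since there is no feedback, $\bZ$ is independent of $(\bX,\bY',O)$. Put
\begin{gather*}
\psi=\tfrac1m\E\big[\|\bX-\bU\|^2\,\big|\,\bZ\big],\qquad s=\E\psi,\\
s'=\tfrac1m\mmse(\bX|Y^n,Y'^n).
\end{gather*}
Lemmas \ref{l:mu} and \ref{l:sl}(b) give $\langle s'\rangle\ge S_e(P)-\mu\delta/2$, so
\begin{equation}\label{eq:ss}
\langle s-s'\rangle\le C\delta.
\end{equation}
Also, $U_{2,t}-X_t$ equals $Z_t$ minus a conditional mean of $Z_t$. Its fourth moment is at most $48$, so $\E\psi^2\le48$.

\emph{Step 1: $\psi$ is concentrated.} Let $\ell=-\log p(\bY'|\bY,O)$. The I-MMSE relation gives
\[
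\E\ell-h(\bZ')=I(\bX;\bY'|\bY,O)\ge\delta ms'/2.
\]
The gradient of $\ell$ with respect to $\bY$ is
\[
\E[\bZ|\bY,\bY',O]-\E[\bZ|\bY,O],
\]
whose mean squared norm is at most $m$. As in \cite{pv}, we use the Gaussian Poincar\'e inequality $\operatorname{Var}F(\bZ)\le\E\|\nabla F(\bZ)\|^2$. Applied conditionally, it gives $\E(\ell-\ell_0)^2\le m$, where $\ell_0=\E[\ell|\bX,\bY',O]$.

Let $B$ be an event of probability $1/2$ determined by $\bZ$. A subscript $B$ denotes conditioning on it. Since $\ell_0$ is independent of $B$, Cauchy--Schwarz gives $\E_B\ell\ge\E\ell-\sqrt{2m}$. The difference $\E_B\ell-h_B(\bY'|\bY,O)$ is a conditional relative entropy, and is at most $D(\PP_B\|\PP)=\log2$. Finally,
\begin{align*}
h_B(\bY'|\bY,O)&\le h_B(\bY'-\sqrt\delta\,\bU)\\
&\le h(\bZ')+\delta m\,\E_B\psi/2.
\end{align*}
Combining these bounds yields $\E_B\psi\ge s'-5\delta$.

Choose $B$ so that $\psi\le\psi_0$ on $B$ and $\psi\ge\psi_0$ off $B$, where $\psi_0$ is a median. Then $\E|\psi-\psi_0|=s-\E_B\psi$. Hence $\E|\psi-s|\le2(s-s'+5\delta)$, and \eqref{eq:ss} gives
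\begin{equation}\label{eq:conc}
\langle\E|\psi-s|\rangle\le Cm^{-1/4}.
\end{equation}

\emph{Step 2: more noise.} Let $u_0=\frac14\sqrt{\log m/m}$ and $\gamma=1-u$ with $0\le u\le u_0$. Raise the noise variance to $1/\gamma$ in one window only, keeping the decoder. The cost in that window becomes $\E[\Lambda\psi]$, where $\Lambda$ is the likelihood ratio of the two noise laws. For large $m$,
\[
\E\Lambda^4=(1-u)^{2m}(1-4u)^{-m/2}\le e^{4mu^2}\le m^{1/4}.
\]
H\"older's inequality gives
\[
|\E[\Lambda\psi]-s|\le\|\Lambda\|_4\,\|\psi-s\|_1^{1/2}\,\|\psi-s\|_2^{1/2}.
\]
By \eqref{eq:conc}, $\langle\E[\Lambda\psi]\rangle\le S+Cm^{-1/16}$.

Let $F(\gamma)=\frac1m\mmse(\bX|\bX+\bZ/\sqrt\gamma,O^-)$. The first $m-d$ estimates of the window use no output after it. Each of the last $d$ inputs can be estimated by its own output, with error $1/\gamma\le2$. Thus for large $d$,
\begin{equation}\label{eq:F}
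\langle F(\gamma)\rangle\le S+Cm^{-1/16}+\tfrac{2d}m\le S_e(P)+\tfrac\Delta2.
\end{equation}

\emph{Step 3: the slack.} With $T$ uniform on $\{1,\dots,n\}$, define
\[
\phi(\gamma)=h(X_T+Z_T/\sqrt\gamma)-\tfrac1m\big\langle h(\bX+\bZ/\sqrt\gamma\,|\,O^-)\big\rangle.
\]
Subadditivity and concavity of entropy give $\phi\ge0$. By the chain rule, $\phi(1)$ is the slack in Lemma \ref{l:sl}(a). The I-MMSE relation gives
\[
2\phi'(\gamma)=\mmse(X_T|X_T+Z_T/\sqrt\gamma)-\langle F(\gamma)\rangle.
\]
For $\gamma\le1$, the first term is at least $\mmse(X_T|W,Y_T)\ge S_{ed}(P)$, with $W$ as in Lemma \ref{l:sl}(a). So \eqref{eq:F} gives $\phi'\ge\Delta/4$ on $[1-u_0,1]$. By Lemma \ref{l:mu},
\[
S-S_e(P)\ge\mu\phi(1)\ge\mu\Delta u_0/4\ge c\sqrt{\log d/d}.\qedhere
\]
\end{proof}

\begin{proof}[Converse for (ii)]
We assume only $P<Q$ and $d\ge0$. Until the last paragraph we allow feedback, for use in Appendix C.

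Take a design of power at most $P$, and set $X_t=0$ for $t>n$. The numbers $v_t=\E X_t^2$, $t\le n$, have average at most $4Q$. Call $t\le n$ \emph{good} if $\E U_{1,t}^2\le(P+Q)/2$. The fraction of good times is at least $\beta=(Q-P)/(Q+P)$.

Fix a good $t$. Let $\Gamma$ consist of $|X_{0,t}|$ and all other states. The sign of $X_{0,t}$ is uniform and independent of $(\Gamma,Y^{t-1})$. Given the sign $\pm$, the input at time $s$ is a function $x_s^\pm(\Gamma,Y^{s-1})$. The difference $D=x_t^+-x_t^-$ satisfies
\[
\E[|X_{0,t}|D]=2\E[X_{0,t}X_t]\ge(Q-P)/2
\]
and $\E D^2\le4v_t\le16Q$. By H\"older's inequality, for $a>0$,
\[
\E[|X_{0,t}|D]\le a\sqrt Q+C\,\PP(|D|>a)^{1/4}.
\]
So $\PP(|D|>a)\ge a$ for some $a=a(P,Q)>0$.

Let $\nu_k^\pm$ be the law of $(\Gamma,Y^{t+k-1})$ given the sign, restricted to $\{|D|>a\}$. Let $\omega_k$ be the mass of the minimum measure $\nu_k^+\wedge\nu_k^-$. Then $\omega_0\ge a$. Since $(x_t^+-u)^2+(x_t^--u)^2\ge D^2/2$ for every $u$,
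\begin{equation}\label{eq:two}
\E(X_t-U_{2,t})^2\ge a^2\omega_{d+1}/4.
\end{equation}
By the Bretagnolle--Huber inequality, the minimum of two Gaussian laws with identity covariance, whose means are at distance $r$, has mass at least $\frac12e^{-r^2/2}$.

Without feedback, $x_s^\pm$ depends only on $\Gamma$, and $\E(x_s^+-x_s^-)^2\le4v_s$. Jensen's inequality gives
\[
\omega_{d+1}\ge\frac{\omega_0}2\exp\Big(-\frac2{\omega_0}\sum_{k=0}^dv_{t+k}\Big).
\]
By Markov's inequality, the sum is at most $C(d+1)$ for all but a fraction $\beta/2$ of the times. Averaging \eqref{eq:two} gives $S_d(P)\ge ce^{-Cd}$.
\end{proof}

\begin{proof}[Achievability]
We quantify the block-Markov code of \cite{ckm,zol}. Let $L=\lfloor d/2\rfloor$, and take an open-loop scheme with slack at least $6\delta$, where $\delta$ is small.

Each block of length $L$ has a fresh codebook of $M=\lceil e^{L(I_1-2\delta)}\rceil$ words with i.i.d.\ $\mathcal P_W$ symbols. It also has a fresh assignment of the positive integers to $M$ bins, independent and uniform. In block $b$ the encoder applies $X_t=\varphi(X_{0,t},W_t)$, using the word indexed by the bin of $K_{b-1}$ (word $1$ if $b=1$). At the end of the block it samples $K_b$ as in \eqref{eq:pfr}. Within a block, the tuples $(X_{0,t},W_t,Y_t,V_t(K_b))$ are i.i.d.\ with the law of the scheme. In particular, the power is that of the scheme.

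The decoder treats block $b$ at the end of block $b+1$. In each of these two blocks it looks for the unique word with $\sum i_1>L(I_1-\delta)$. This gives the word of block $b$ and the bin of $K_b$. In that bin it looks for the unique $k\le k_0=1+e^{L(R+2\delta)}$ whose candidate has $\sum i_2>L(I_2-\delta)$. It outputs $g(W_t,V_t(k),Y_t)$.

In each block, some wrong word passes the test with probability at most $(M-1)e^{-L(I_1-\delta)}\le e^{-L\delta}$. By \eqref{eq:pfr},
\[
\PP(K_b>k_0)\le e^{-L\delta}+\PP(J>L(R+\delta)).
\]
Given $W^L$, the list of candidates is independent of the outputs of the block. So the expected number of $k\le k_0$ passing the second test is at most $k_0e^{-L(I_2-\delta)}$. The bins are independent of these tests and of $K_b$. Hence a wrong $k$ in the right bin passes with probability at most $k_0e^{-L(I_2-\delta)}/M\le2e^{-L\delta}$. Applying \eqref{eq:mgf} to the four sums along the true sequences, the failure probability satisfies
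\begin{equation}\label{eq:p}
p\le5e^{-L\delta}+4e^{-cL\delta^2}+L\,\PP(j>\bar\jmath).
\end{equation}

For (i), use Lemma \ref{l:reg} with slack $6\delta$ and $\epsilon=L^{-4}$, where $\delta$ is a large constant times $\sqrt{\log L/L}$. Then $p\le CL^{-3}$. By \eqref{eq:clip} with $a=L$, the cost is at most $S_e(P)+C\delta+C/L$.

For (ii), use the scheme of Lemma \ref{l:fin}, with alphabet $\mathcal X$ and a fixed $\delta$. Here $j\ge0$ and $\E e^j\le|\mathcal X|$, so \eqref{eq:p} holds with $\bar\jmath=j$. Let the decoder always output an element of $\mathcal X$. The cost is then at most $Cp\le Ce^{-cL}$.
\end{proof}

\section*{Appendix C: Proof of Theorem \ref{th:f}}

\begin{proof}[Converse]
Part (i) follows from \eqref{eq:sand}. For (ii), we continue from \eqref{eq:two}, now adding one output at a time. The integral of $(x_{t+k}^+-x_{t+k}^-)^2$ against $\nu_k^+\wedge\nu_k^-$ is at most
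\[
2\int(x_{t+k}^+)^2d\nu_k^++2\int(x_{t+k}^-)^2d\nu_k^-\le4v_{t+k}.
\]
The Gaussian overlap bound and Jensen's inequality give
\[
\omega_{k+1}\ge\tfrac12\omega_k\exp(-2v_{t+k}/\omega_k).
\]
The average over $t$ of $\sum_{k\ge0}v_{t+k}/(k+1)^2$ is at most $8Q$. So for some constant $C_0\ge3$, a fraction at least $\beta/2$ of the times are good and satisfy $v_{t+k}\le C_0(k+1)^2$ for all $k\ge0$. For such $t$, put $w_k=4C_0(k+1)^2/\omega_k\ge12$. Then
\[
w_{k+1}\le8w_ke^{w_k/2}\le e^{w_k},\qquad w_0\le4C_0/a.
\]
Hence $1/\omega_{d+1}\le\tow(d+d_1)$ for a constant integer $d_1$. Averaging \eqref{eq:two}, and increasing $d_1$ to absorb the constant factor, proves the bound.
\end{proof}

\begin{proof}[Achievability for (i)]
By \eqref{eq:sand} we may assume $S_{e,\f}(P)<S_{ed}(P)$. Let $L=\lfloor d/3\rfloor$. Take the scheme of Lemma \ref{l:reg} in the general class, with $\epsilon=L^{-4}$ and with $\delta$ a constant multiple of $\log L/L$, chosen below.

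First, $R$ is bounded away from zero. By Pinsker's inequality, a variable drawn from $\mathcal P_{V|W,Y}$, conditionally independently of $X_0$, can be coupled to equal $V$ except with probability $\sqrt{R/2}$. An estimate based on it and on $(W,Y)$ costs at least $\mmse(X|W,Y)\ge S_{ed}(P)$. Comparing with \eqref{eq:clip} for a large fixed $a$ gives $I_1\ge R\ge r_0>0$, uniformly for small $\delta$.

\emph{Description.} The encoder always applies $X_t=\varphi(X_{0,t},W_t)$. Block $b$ is the interval $((b-1)L,bL]$. After it, the encoder knows its outputs and samples $K_b$ as in \eqref{eq:pfr}. Let $\bar J_b$ be the sum of $\bar\jmath$ over the block. The message is $M_b=K_b$ if
\begin{equation}\label{eq:test}
K_b\le\min\big(L^3e^{\bar J_b},e^{L^2}\big),
\end{equation}
and $M_b=1$ otherwise.

\emph{Transmission.} Messages wait in a queue. Let all the symbols $W_t(b,k)$ and $W_t(0)$ be i.i.d.\ with law $\mathcal P_W$. Put $\tau_0=0$ and $\rho_b=\max(bL,\tau_{b-1})$. During $(\rho_b,\tau_b]$ the encoder uses $W_t=W_t(b,M_b)$. Outside these intervals it uses $W_t(0)$. With $\bar\imath=\min(i_1,2\log L)$, the time $\tau_b$ is the first $t>\rho_b$ at which some $k\le e^{L^2}$ satisfies
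\[
\sum_{\rho_b<u\le t}\bar\imath(W_u(b,k),Y_u)\ge\log k+6\log L.
\]
The decoder declares the least such $k$. By feedback, both terminals know $\tau_b$.

The choice of which symbol to use at time $t$ depends only on the past, and all symbols of time $t$ are fresh. So the triples $(X_{0,t},W_t,Z_t)$ are i.i.d.\ and independent of the randomness used for sampling. Thus the power is that of the scheme, and the $M_b$ are i.i.d.

\emph{Errors.} For $k\ne M_b$, the exponential of the sum above, stopped at $\tau_b$, is a nonnegative supermartingale starting at $1$. By the maximal inequality, $M_b$ is decoded wrongly with probability at most $L^{-6}\sum_{k\le e^{L^2}}1/k\le2L^{-4}$.

By Lemma \ref{l:reg}, \eqref{eq:mgf} and $r_0\le R\le C$, we have $J\le\bar J_b$ and $0\le\bar J_b\le L^2/2$, except with probability $CL^{-3}$. So \eqref{eq:pfr} and Markov's inequality show that \eqref{eq:test} fails with probability at most $CL^{-3}$.

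\emph{Delay.} Let $\theta=5\log L/(r_0L)$. By \eqref{eq:mgf},
\begin{align*}
\E M_b^{2\theta}&\le L^{6\theta}\,\E e^{2\theta\bar J_b}+CL^{-3}\\
&\le\exp\big(2\theta(LR+C\log L)\big).
\end{align*}
Also $\E\bar\imath\ge I_1-C/L$, since $\E e^{i_1/2}\le C$.

Suppose $\tau_b>(b+2)L$. Let $a\le b$ be the last index with $\rho_a=aL$, and let $r=b-a+1$. The interval $(aL,(b+2)L]$ has length $(r+1)L$ and is filled by transmissions of $M_a,\dots,M_b$. Each transmission stops no later than the first time its true sum reaches its threshold, and the overshoot is at most $2\log L$. Hence
\[
\sum_{aL<u\le(b+2)L}\bar\imath(W_u,Y_u)\le\sum_{l=a}^b(\log M_l+8\log L).
\]
Fix $a$. Apply Chernoff's bound with parameter $\theta$, and separate the two dependent sides by Cauchy--Schwarz. The probability of this inequality is at most
\[
\exp\big(\theta r(LR+C_1\log L)-\theta(r+1)(LI_1-C_1\log L)\big),
\]
where $C_1$ does not depend on $\delta$. Choose $\delta=(2C_1+1)\log L/L$. Since $I_1-R\ge\delta$ and $\theta LI_1\ge5\log L$, the bound is at most $2L^{-5}e^{-r\theta}$ for large $L$. Summing over $r$,
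\[
\PP(\tau_b>(b+2)L)\le CL^{-4}\quad\text{for every }b.
\]

\emph{Estimation.} The decoder treats block $b$ at time $(b+2)L$, which needs lookahead less than $3L$. Except with probability $CL^{-3}$, the following hold (ignoring indices below $1$): $\tau_{b-3}\le(b-1)L$; $\tau_b\le(b+2)L$; the messages $M_{b-2},M_{b-1},M_b$ are decoded correctly; and $M_b=K_b$. In that case only $M_{b-2}$ and $M_{b-1}$ can have been in transmission during block $b$. So the decoder knows the symbols $W_t$ of that block, hence the candidates, hence $V^L(K_b)$. By \eqref{eq:clip} with $a=L$, the cost is at most $S_{e,\f}(P)+C\log L/L$.
\end{proof}

\begin{proof}[Achievability for (ii)]
Call a design that runs forever \emph{$(d,B,p)$-exact} if, for all $t$:
\begin{itemize}
\item $X_t$ and $U_{2,t}$ lie in a fixed set $\mathcal X\subset[-B,B]$ with $|\mathcal X|\le B$;
\item $U_{2,t}$ depends only on the common randomness and on the outputs at times in $[t-d,t+d]$;
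\item $\PP(U_{2,t}\ne X_t)\le p$.
\end{itemize}
Suppose we have such a design, with $B,d\le p^{-1/8}$ and with $p$ below a small absolute constant. We build one with lookahead $d+1$.

Number the elements of $\mathcal X$ from $1$. Let $\chi_t=0$ if $U_{2,t}=X_t$ or $t\le0$, and let $\chi_t$ be the number of $X_t$ otherwise. With $A=p^{-1/4}\ge4B$, the new encoder produces
\[
\tilde X_t=X_t+A\chi_{t-d-1},\qquad\tilde Y_t=\tilde X_t+Z_t.
\]
It runs the old design on $Y_s=\tilde Y_s-A\chi_{s-d-1}=X_s+Z_s$, so the old process keeps its law. By feedback it knows $Y^{t-1}$ at time $t$, and can compute $\chi_{t-d-1}$. The square root of the power grows by at most $AB\sqrt p\le p^{1/8}$.

Suppose $|Z_s|<A/4$ for all $s\in[t-d,t+d+1]$. Then $|Y_s|<A/2$ for these $s$, so rounding $\tilde Y_s/A$ gives $\chi_{s-d-1}$, and hence $Y_s$. The new decoder thus obtains $U_{2,t}$, $\chi_t$ and $\chi_{t-d-1}$. These determine $X_t$ and then $\tilde X_t$. Its error probability is at most
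\[
(4d+4)e^{-A^2/32}\le\tilde p:=\exp(-p^{-1/3}).
\]
The new alphabet is $\mathcal X+A\{0,\dots,|\mathcal X|\}$, and the decoder outputs a default element of it if its procedure gives none. So the new design is $(d+1,2AB,\tilde p)$-exact. Both $d+1$ and $2AB\le2p^{-3/8}$ are at most $\tilde p^{-1/8}$, so the step can be repeated.

Start from the code built for Theorem \ref{th:nf}(ii). For large $d_0$ it is $(d_0,B_0,p_0)$-exact with $p_0=e^{-cd_0}$. Neither $B_0$ nor its power $P_0<P$ depends on $d_0$. After $k$ steps we have a $(d_0+k,B_k,p_k)$-exact design. The square root of its power is at most
\[
\sqrt{P_0}+\textstyle\sum_lp_l^{1/8}\le\sqrt{P_0}+2p_0^{1/8}\le\sqrt P
\]
if $d_0$ is large. Its cost is at most $4B_k^2p_k\le p_k^{1/4}$. The numbers $x_k=p_k^{-1/4}$ satisfy $x_{k+1}=\exp(x_k^{4/3}/4)\ge e^{x_k}$, so $x_k\ge\tow(k)$. Therefore $S_{d_0+k,\f}(P)\le1/\tow(k)$ for all $k\ge0$. Taking $d_0\ge d_1$ gives both bounds of (ii).
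\end{proof}

\begin{thebibliography}{99}
\bibitem{wit} H. S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol. 6, pp. 131--147, 1968.
\bibitem{luli} Y. Lu and T. Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853, 2026.
\bibitem{gs} P. Grover and A. Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Syst. Control Commun.}, vol. 2, pp. 197--237, 2010.
\bibitem{zol} M. Zhao, T. J. Oechtering, and M. Le Treust, ``Joint communication and control: Causal coordination coding for Witsenhausen counterexample,'' arXiv:2401.16926.
\bibitem{ckm} C. Choudhuri, Y.-H. Kim, and U. Mitra, ``Causal state communication,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, pp. 3709--3719, 2013.
\bibitem{zec} M. Zhao, T. J. Oechtering, and M. Le Treust, ``Zero estimation cost strategy for Witsenhausen counterexample with causal encoder,'' in \emph{Proc. IEEE ISIT}, 2025.
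\bibitem{src} M. Zhao, M. Le Treust, and T. J. Oechtering, ``Causal vector-valued Witsenhausen counterexamples with feedback,'' in \emph{Proc. IEEE ITW}, 2024, pp. 687--692; arXiv:2408.03037.
\bibitem{lt} M. Le Treust, ``Empirical coordination with channel feedback and strictly causal or causal encoding,'' in \emph{Proc. IEEE ISIT}, 2015.
\bibitem{kop} Y. Kochman, O. Ordentlich, and Y. Polyanskiy, ``A lower bound on the expected distortion of joint source-channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{bs} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{ppv} Y. Polyanskiy, H. V. Poor, and S. Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
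\bibitem{kpv} V. Kostina, Y. Polyanskiy, and S. Verd\'u, ``Joint source-channel coding with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{sahai} A. Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{zig} K. Sh. Zigangirov, ``Upper bounds for the error probability for channels with feedback,'' \emph{Probl. Peredachi Inf.}, vol. 6, 1970.
\bibitem{gn} R. G. Gallager and B. Nakibo\u{g}lu, ``Variations on a theme by Schalkwijk and Kailath,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{zf} R. Zamir and M. Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, 1992.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
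\bibitem{la} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{pv} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\end{thebibliography}

\end{document}
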